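\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\ee{\mathcal{E}}
\def\E{\mathrm{E}}
\def\dd{\mathrm{d}}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Tail Dependence Formula\\[2mm]
for a Multivariate Spatial Copula Model}

\vskip 6mm
Claude. Autonomous unpublished manuscript
\vskip 8mm

{\large\bf Abstract}
\end{center}

We give a short proof of the main result of Krupskii and Genton (2019) on
the copula of two normal variables to which shared and variable-specific
exponential factors are added. The result determines when this copula has
upper tail dependence and gives its stable tail dependence function in closed
form. Both the dependent and the independent case follow from one exact
identity, obtained by integrating out a single exponential factor. The closed
form then requires one integral of powers and one univariate normal integral.
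No distribution function has to be expanded and no integral has to be
truncated. The same argument covers the boundary between the two cases, which
the original statement omits.

\bigskip\noindent
{\bf Some key words:} Exponential factor; Extreme-value copula;
H\"usler--Reiss distribution; Stable tail dependence function.

\medskip\noindent
{\bf Short title:} A Short Proof of a Tail Dependence Formula

\newpage

\section{Introduction}

When several variables are recorded over a region, it is often important to
know whether their large values tend to occur together. A nondegenerate
Gaussian model has no tail dependence, and one remedy is to add random factors
that act on all locations at once; see Krupskii, Huser and Genton (2018). With
a single exponential factor, the extreme-value limit is the distribution of
H\"usler and Reiss (1989); see Krupskii, Joe, Lee and Genton (2018). For
multivariate data, Krupskii and Genton (2019) used factors shared by all the
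variables together with factors specific to each of them. Their Proposition~1
shows that two variables are tail dependent if the shared factor has the
larger loading in both, and gives the limit explicitly. It also shows that
they are tail independent if the specific factor has the larger loading in
either one.

The original proof starts from a triple integral of the bivariate normal
distribution function. Two integrations by parts turn it into four integrals.
These are expanded at approximate marginal quantiles, separately for each
ordering of the loadings, and the resulting terms are collected.

Another route is through random scale constructions. For a Pareto-type
variable multiplied by an independent vector with lighter tails, the stable
tail dependence function is an expected maximum. This idea goes back to
Breiman (1965); see Segers (2012, Section~3.1), Ho and Dombry (2019), and
Engelke, Opitz and Wadsworth (2019, equation~(6)), who also point out that
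additive models can be put in this form. The closest general results are
Propositions~1 and~2 of Krupskii (2026), which allow unequal margins and treat
tail independence as well. Their proofs derive marginal tail expansions by
truncation and substitute approximate quantiles for the exact ones. Tail
independence is divided into two subcases, each handled by splitting an
integral over the shared factor. One subcase assumes that the vector
multiplying this factor is itself tail independent, which would still have to
be verified for the present model. Proposition~5 of Engelke et al.\ (2019)
makes the same reduction for equal margins. Moreover, these general results
leave the closed form to be computed.

In this paper, we give a proof that uses none of these results. The expected
maximum appears in it and is not new. Neither is the exponential tilting of a
normal law, which is a standard way to derive the H\"usler--Reiss formula and
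the exchange option formula of Margrabe (1978). The simplification comes from
three choices. First, we keep the exact quantiles, whose defining equation
gives their growth in one line. Second, for tail independence we integrate out
the \emph{specific} factor rather than the shared one. The other variable does
not involve this factor, so one inequality covers all the subcases. Third, for
the closed form we average over the specific factors before the normal
variables. The coefficients of the formula then appear directly, and its four
terms are instances of one integral.

Section~\ref{sec-model} recalls the model and states the result, and
Section~\ref{sec-concl} contains some closing comments. The complete proof is
in the Appendix.

\section{The model}
\label{sec-model}

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function
and density, $\E(X;B)$ stands for $\E(X\mathbf{1}_B)$, and $1/\infty=0$.

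Let $(Z_1,Z_2)$ be bivariate normal with standard margins and correlation
$\rho$. Let $\ee_0,\ee_1,\ee_2$ be $\mathrm{Exp}(1)$ variables, independent of
each other and of $(Z_1,Z_2)$. The result concerns the copula $C$ of
\begin{equation}
\label{model}
W_i=Z_i+a_i\ee_0+b_i\ee_i \quad (i=1,2).
\end{equation}
Here $a_i,b_i\ge0$ are not both zero, so that the ratio
$\delta_i=a_i/b_i\in[0,\infty]$ is defined. In the notation of Krupskii and
Genton (2019), $a_i=\alpha_{i0}^U$, $b_i=\alpha_i^U$,
$\rho=\rho_{1,2}^{1:2}$ and $C=C_{2,1:2}^{\boldsymbol{W}}$. As in their
proposition, the loadings of the lower tail factors are zero; Remark~2 removes
this restriction from the criterion for tail dependence.

The stable upper tail dependence function is
$$
\ell(x_1,x_2)=\lim_{n\to\infty}\ell_n(x_1,x_2),\qquad
\ell_n(x_1,x_2)=n\{1-C(1-x_1/n,\,1-x_2/n)\},
$$
where we let $n$ run through the real numbers. We take $x_1,x_2>0$, because
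$\ell_n=x_1+x_2$ if either is zero. The copula has upper tail dependence when
$\lambda_U=2-\ell(1,1)$ is positive.

\begin{prop}\label{prop1}\rm
If $\min(\delta_1,\delta_2)\le1$, then $\ell(x_1,x_2)=x_1+x_2$ and
$\lambda_U=0$. If $\min(\delta_1,\delta_2)>1$, then $\lambda_U>0$ and
\begin{align}
\ell(x_1,x_2)
&=x_1\Phi\left\{\frac{\rho_{12}}2+\frac{\log(y_1/y_2)}{\rho_{12}}\right\}
 +x_2\Phi\left\{\frac{\rho_{12}}2+\frac{\log(y_2/y_1)}{\rho_{12}}\right\}
 \nonumber\\
&\quad+\delta_2^*\,y_2^{\delta_2}y_1^{1-\delta_2}\,
 e^{\delta_2(\delta_2-1)\rho_{12}^2/2}\,
 \Phi\left\{\rho_{12}(0.5-\delta_2)+\frac{\log(y_1/y_2)}{\rho_{12}}\right\}
 \nonumber\\
&\quad+\delta_1^*\,y_1^{\delta_1}y_2^{1-\delta_1}\,
 e^{\delta_1(\delta_1-1)\rho_{12}^2/2}\,
 \Phi\left\{\rho_{12}(0.5-\delta_1)+\frac{\log(y_2/y_1)}{\rho_{12}}\right\},
\label{formula}
\end{align}
where
$$
y_i=x_i\left(1-\frac1{\delta_i}\right),\quad
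\delta_i^*=\frac1{\delta_i-1}-\frac1{\delta_1+\delta_2-1},\quad
\rho_{12}=\frac{(a_1^2-2\rho a_1a_2+a_2^2)^{1/2}}{a_1a_2}.
$$
\end{prop}

Since $x_i=\delta_iy_i/(\delta_i-1)$, this is Proposition~1 of Krupskii and
Genton (2019) with the case $\min(\delta_1,\delta_2)=1$ added. We prove it in
Appendix~\ref{app-proof}. Tail independence at such a boundary also occurs in
the model of Huser and Wadsworth (2019); see Engelke et al.\ (2019,
Proposition~6) for general results on equal tail indices with equal margins.

\emph{Remark 1.} As written, (\ref{formula}) requires finite
$\delta_1,\delta_2$ and $\rho_{12}>0$. The proof also gives the degenerate
forms. If $\delta_i=\infty$, the term containing $\delta_i^*$ is omitted, so
that $b_1=b_2=0$ yields the H\"usler--Reiss limit. If $\rho_{12}=0$ and, say,
$y_1\ge y_2$, then
$\ell(x_1,x_2)=x_1+\delta_2^*y_2^{\delta_2}y_1^{1-\delta_2}$.

\emph{Remark 2.} The full model subtracts a lower tail term $V_i\ge0$ from
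$W_i$, where $(V_1,V_2)$ is independent of all the variables in
(\ref{model}). It is still true that $\lambda_U>0$ if and only if
$\min(\delta_1,\delta_2)>1$. Indeed, in Case~1 of the proof we multiply $A_i$
by $e^{-V_i/a_i}$ and divide $y_i$ by $\E(e^{-V_i/a_i})$, and in Case~2 we
multiply $A$ by $e^{-V_2/b_2}$. These multipliers lie in $(0,1]$, so
(\ref{joint}) and (\ref{indep}) hold for the same reasons as before.

\section{Conclusion}
\label{sec-concl}

We derived the extreme-value limit of model (\ref{model}) by integrating out a
factor with the largest loading. If that factor is shared by the two
variables, the joint exceedance probability is an expected minimum. If it is
specific to one of them, the rescaled probability is controlled by the
integral of a fixed integrable variable over an event of vanishing
probability. The role of the largest loading agrees with the results of Zhang,
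Bolin, Engelke and Huser (2023) on sums of variables with exponential tails.

Apart from providing continuous margins and exponential moments, normality is
used only for the closed form. A natural next step is to look for other
distributions of $(Z_1,Z_2)$ for which the integral (\ref{gauss}) remains
explicit.

\section*{References}

\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Breiman, L. (1965). On some limit theorems similar to
the arc-sin law. \emph{Theory of Probability and Its Applications},
10:323--331.

Engelke, S., Opitz, T., and Wadsworth, J. (2019). Extremal dependence of
random scale constructions. \emph{Extremes}, 22:623--666. Numbering as in
arXiv:1803.04221.

Ho, Z. W. O. and Dombry, C. (2019). Simple models for multivariate regular
variation and the H\"usler--Rei\ss{} Pareto distribution. \emph{Journal of
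Multivariate Analysis}, 173:525--550.

Huser, R. and Wadsworth, J. L. (2019). Modeling spatial processes with unknown
extremal dependence class. \emph{Journal of the American Statistical
Association}, 114:434--444.

H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between
independence and complete dependence. \emph{Statistics and Probability
Letters}, 7:283--286.

Krupskii, P. (2026). A class of skew-multivariate distributions for spatial
data. arXiv:2601.19049.

Krupskii, P. and Genton, M. G. (2019). A copula model for non-Gaussian
multivariate spatial data. \emph{Journal of Multivariate Analysis},
169:264--277. arXiv:1603.03950.

Krupskii, P., Huser, R., and Genton, M. G. (2018). Factor copula models for
replicated spatial data. \emph{Journal of the American Statistical
Association}, 113:467--479.

Krupskii, P., Joe, H., Lee, D., and Genton, M. G. (2018). Extreme-value limit
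of the convolution of exponential and multivariate normal distributions: link
to the H\"usler--Rei\ss{} distribution. \emph{Journal of Multivariate
Analysis}, 163:80--95.

Margrabe, W. (1978). The value of an option to exchange one asset for another.
\emph{Journal of Finance}, 33:177--186.

Segers, J. (2012). Max-stable models for multivariate extremes.
\emph{REVSTAT}, 10:61--82.

Zhang, Z., Bolin, D., Engelke, S., and Huser, R. (2023). Extremal dependence
of moving average processes driven by exponential-tailed L\'evy noise.
Preprint.

\endgroup

\setcounter{section}{1}
\setcounter{subsection}{0}
\renewcommand{\thesection}{\Alph{section}}
\section*{Appendix}

\subsection{Formula for an exceedance probability}

Let $A>0$ be a random variable and $B$ an event, and let
$\ee\sim\mathrm{Exp}(1)$ be independent of $(A,\mathbf{1}_B)$. Since
$\Pr(e^{\ee}>u)=\min(1/u,1)$ for $u>0$, conditioning on $(A,\mathbf{1}_B)$
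gives
\begin{equation}
\label{identity}
t\Pr(\{Ae^{\ee}>t\}\cap B)=\E\{\min(A,t);B\},\qquad t>0.
\end{equation}
Now fix $x>0$ and let $t=t(n)$ satisfy $\Pr(Ae^{\ee}>t)=x/n$. Then
$t\to\infty$ as $n\to\infty$, because $Ae^{\ee}$ is unbounded. Taking for $B$
the whole space and using monotone convergence, we obtain
\begin{equation}
\label{quantile}
\frac nt=\frac{x}{\E\{\min(A,t)\}}\longrightarrow\frac{x}{\E(A)},
\end{equation}
whether $\E(A)$ is finite or not.

\subsection{Proof of Proposition \ref{prop1}}
\label{app-proof}

Let $B_i$ be the event that $W_i$ exceeds its $(1-x_i/n)$-quantile. The
margins are continuous, so $\Pr(B_i)=x_i/n$ and
\begin{equation}
\label{union}
\ell_n(x_1,x_2)=n\Pr(B_1\cup B_2)=x_1+x_2-n\Pr(B_1\cap B_2).
\end{equation}

\emph{Case 1:} $\min(\delta_1,\delta_2)\ge1$. Here $a_1,a_2>0$. Put
$$
L_i=\exp(Z_i/a_i-0.5/a_i^2),\qquad P_i=\exp(\ee_i/\delta_i),\qquad
A_i=L_iP_i.
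$$
Then $\E(L_i)=1$ and $\Pr(P_i>u)=u^{-\delta_i}$ for $u>1$, so that
$1/\E(A_i)=1-1/\delta_i$. The variable
$A_ie^{\ee_0}=\exp(W_i/a_i-0.5/a_i^2)$ is strictly increasing in $W_i$. Hence
$B_i=\{A_ie^{\ee_0}>t_i\}$ for some $t_i=t_i(n)$, and
$n/t_i\to x_i(1-1/\delta_i)=y_i$ by (\ref{quantile}). Applying
(\ref{identity}) with $A=\min(nA_1/t_1,nA_2/t_2)$, $t=n$ and $B$ the whole
space gives
\begin{equation}
\label{joint}
n\Pr(B_1\cap B_2)
=\E\left\{\min\left(\frac{n}{t_1}A_1,\frac{n}{t_2}A_2,n\right)\right\}
\longrightarrow\E\{\min(y_1A_1,y_2A_2)\}.
\end{equation}
The convergence is dominated by a multiple of
$(A_1A_2)^{1/2}\le(L_1L_2)^{1/2}e^{\ee_1/2}e^{\ee_2/2}$, and this bound is a
product of three independent integrable variables.

If some $\delta_i=1$, then $y_i=0$, the limit in (\ref{joint}) is zero, and
$\ell(x_1,x_2)=x_1+x_2$. Otherwise the limit is positive, so $\lambda_U>0$.
In that case $x_i=\E(y_iA_i)$, and (\ref{union}) gives
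\begin{equation}
\label{max}
\ell(x_1,x_2)=\E\{\max(y_1L_1P_1,\,y_2L_2P_2)\}.
\end{equation}

To evaluate (\ref{max}), we first average over $P_1$ and $P_2$. For constants
$s\ge r>0$,
\begin{align}
\E\{\max(sP_1,rP_2)\}
&=s\,\E(P_1)+\int_s^\infty\Pr(sP_1\le u<rP_2)\,\dd u\nonumber\\
&=s\,\E(P_1)+\int_s^\infty\{1-(s/u)^{\delta_1}\}(r/u)^{\delta_2}\,\dd u
\nonumber\\
&=s\,\{x_1/y_1+\delta_2^*(r/s)^{\delta_2}\}.
\label{pareto}
\end{align}
If $\delta_2=\infty$, the integral is zero and the $\delta_2^*$ term is
omitted, here and below.

The variable $H=\log\{y_1L_1/(y_2L_2)\}$ is normal with variance
$\rho_{12}^2$. If $\rho_{12}=0$, then $L_1=L_2$ factors out of (\ref{max}),
and (\ref{pareto}) is already the formula in Remark~1. Suppose that
$\rho_{12}>0$. We condition on $(Z_1,Z_2)$ and use (\ref{pareto}) with
$s=y_1L_1$ and $r=y_2L_2$. The event $\{H>0\}$ then contributes to
(\ref{max}) the amount
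\begin{equation}
\label{half}
x_1\,g(0)+y_1\delta_2^*\,g(\delta_2),\qquad
\text{where }\ g(\theta)=\E(L_1e^{-\theta H};H>0).
\end{equation}
Under the probability measure with density $L_1$, the variable $H$ is normal
with the same variance, and its mean is shifted by
$\mathrm{cov}(H,Z_1/a_1)$ to
$$
\mu=\left(\log\frac{y_1}{y_2}-\frac{1}{2a_1^2}+\frac{1}{2a_2^2}\right)
+\left(\frac1{a_1^2}-\frac{\rho}{a_1a_2}\right)
=\log\frac{y_1}{y_2}+\frac{\rho_{12}^2}{2}.
$$
Completing the square, we find that
\begin{align}
g(\theta)
&=\int_0^\infty e^{-\theta h}\,\phi\left(\frac{h-\mu}{\rho_{12}}\right)
  \frac{\dd h}{\rho_{12}}
 =e^{-\theta\mu+\theta^2\rho_{12}^2/2}\,
  \Phi\left(\frac{\mu}{\rho_{12}}-\theta\rho_{12}\right)\nonumber\\
&=(y_2/y_1)^{\theta}\,e^{\theta(\theta-1)\rho_{12}^2/2}\,
  \Phi\left\{\rho_{12}(0.5-\theta)+\frac{\log(y_1/y_2)}{\rho_{12}}\right\}.
\label{gauss}
\end{align}
Thus the two terms of (\ref{half}) are the first and third terms of
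(\ref{formula}). Exchanging the indices shows that $\{H<0\}$ contributes the
second and fourth. Since $\Pr(H=0)=0$, this proves (\ref{formula}).

\medskip
\emph{Case 2:} $\min(\delta_1,\delta_2)<1$. By symmetry, assume that
$\delta_2<1$. Then $b_2>0$, and $A=\exp(Z_2/b_2+\delta_2\ee_0)$ has finite
mean. Since $Ae^{\ee_2}=\exp(W_2/b_2)$, we have $B_2=\{Ae^{\ee_2}>t\}$ for
some $t=t(n)$, and $n/t$ has a finite limit by (\ref{quantile}). The factor
$\ee_2$ is independent of $(A,W_1)$, so (\ref{identity}) with $B=B_1$ gives
\begin{equation}
\label{indep}
n\Pr(B_1\cap B_2)\le\frac nt\,\E(A;B_1)\longrightarrow0,
\end{equation}
because $A$ is integrable and $\Pr(B_1)\to0$. By (\ref{union}),
$\ell(x_1,x_2)=x_1+x_2$, and hence $\lambda_U=0$. \hfill$\Box$

\end{document}
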